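# On the Possible Trade-offs Between Predictivity and Availability

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks tend to favor features that are amplified in their input, even over features that predict the label better. Hermann et al. (2024) named these two influences *availability* and *predictivity*, and argued that a bias toward available features is inherent to nonlinear architectures. We ask which trade-offs between the two a trained network can exhibit at all, and answer the question for local minima of the population loss on their Gaussian data. With weight decay, the reliance profile of any network with a fully connected first layer is a positive combination of ridge discriminants, whatever its depth, activation or loss. One-hidden-layer networks approximate every such combination. For independent features, reliance therefore equals class separation times a function of squared amplification, and the admissible functions are exactly the nonnegative operator monotone ones. For two features, the sign of the shortcut bias does not depend on the architecture. Without weight decay the bias disappears: every local minimum of the squared loss of a ReLU network, of any depth and width, depends on its input only through the Bayes-optimal score.

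## 1 Introduction

When several features predict a label, a model has to divide its reliance among them. A poor division produces shortcut learning, in which the model depends on a feature that fails after a distribution shift (Geirhos et al., 2020). Hermann et al. (2024) built a generative model in which each latent feature has a predictivity and an amplification that can be set independently. In their experiments, amplification overrode predictivity, and more so in deep and nonlinear networks. Their kernel analysis, which approximates a two-layer ReLU network under vanishing noise, gives one formula for the trade-off.

Other architectures should give other formulas, but it is unclear how different these can be. A network might respond to amplification with a sharp threshold, or faster than any linear model does. A well-chosen activation might even reverse the bias. We therefore study the set of *all* trade-offs that can occur once training has settled. Our contributions are:

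- We determine this set. Up to closure, the reliance profiles of networks trained with weight decay form exactly the convex cone generated by those of linear models (Theorems 1 and 2).
- For independent features, we identify the possible laws with Löwner's operator monotone functions. For two correlated features, we find a zero-bias boundary shared by every architecture (Corollaries 1 and 2).
- We prove that, without weight decay, no local minimum of a deep ReLU network uses anything but the Bayes-optimal score (Theorem 3). Nonlinearity alone cannot make a shortcut stable.

## 2 Related work

Theories of shortcut learning usually fix a model class. Pezeshki et al. (2021) study linearized networks, Puli et al. (2023) study max-margin linear classifiers, and Lim et al. (2025) study linear networks on Gaussian mixtures with non-vanishing variance. Qiu et al. (2024) and LaBonte and Muthukumar (2026) follow two-layer networks on Boolean tasks. Teney et al. (2025) show experimentally that changing the activation function can steer feature preferences. Our results say how far such steering can go at a local minimum on Gaussian data.

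The closest mathematical work concerns irrelevant inputs. Mousavi-Hosseini et al. (2023) show that strong weight decay removes first-layer weights on irrelevant Gaussian directions. Tsikouras et al. (2026) extend this to any positive weight decay and any smooth network, at second-order stationary points with isotropic inputs. They use Stein's identity to link the gradient in the weights to the Hessian in the biases, and our proof of Theorem 1 starts from their idea. We determine how a network weighs *relevant* features of unequal scale, with a matching converse and without smoothness assumptions. Theorem 3 also removes their regularizer for ReLU networks. Earlier studies of unregularized local minima under Gaussian inputs, such as Safran and Shamir (2018) and Zimmermann et al. (2026), concern shallow teacher–student models.

We use several classical tools. The linear algebra behind Theorem 1 is of the kind used in Nevanlinna–Pick interpolation. Lemma 1 adapts the independence argument for iterated integrals (Deneufchâtel et al., 2011), and Lemma 2 is a reduction formula in the style of Plackett (1954).

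## 3 Generative procedure and reliance

**Data.** We take the model of Hermann et al. (2024), without nesting and with $p$ features. The label $y$ is uniform on $\{\pm1\}$, and
$$z\mid y\sim\mathcal N(y\mu,\Sigma),\qquad x=UAz .$$
Here $\Sigma\succ0$ has unit diagonal, $U$ has orthonormal columns $u_i$, and $A=\operatorname{diag}(\alpha_1,\dots,\alpha_p)$ holds the amplifications $\alpha_i>0$. The predictivity of feature $i$ is $\rho_i=\Pr(\operatorname{sign}z_i=y)$, an increasing function of $\mu_i>0$. Put $D=A^{-2}$.

**Models.** A network computes $Wx+b$ and passes it to a head with parameters $\theta$. In latent coordinates its first layer is $V=WUA$. The population loss and the training objective are
$$L=\mathbb E\,\ell_\theta(Vz+b,y),\qquad \mathcal J=L+\tfrac\lambda2\|W\|_F^2+R(\theta).$$
The bias $b$ is trained and unpenalized, and $R$ is arbitrary. The function $\ell_\theta(\cdot,y)$ combines the head with the loss. We assume only that it is measurable and grows at most polynomially. This covers every depth and width, and the usual activations and losses. The network may also read other inputs, such as images, in separate coordinates. If these are independent of $z$ given $y$, they can be averaged into $\ell_\theta$.

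**Assessing reliance.** Freeze the network, weaken a feature in the test data, and record the increase in loss. This defines the *reliance profile*
$$r=-\nabla_\mu L\in\mathbb R^p .$$
The loss cost of a small *fractional* weakening of feature $i$ is $\omega_i=\mu_ir_i$. The sensitivity analysis of Hermann et al. uses the same rescaling of class means, but differentiates an alignment score. If the network depends only on a score $w\cdot z$, then $r$ is parallel to $w$.

**Linear reference models.** For $\tau\in[0,1]$, define the ridge discriminants (cf. Friedman, 1989) and their cone:
$$d_\tau=\big((1-\tau)\Sigma+\tau D\big)^{-1}\mu,\qquad \mathcal K=\Big\{\sum_kc_kd_{\tau_k}:c_k\ge0\Big\}.$$
The endpoint $d_0=\Sigma^{-1}\mu$ is the Bayes-optimal direction. The endpoint $d_1=A^2\mu$ classifies by the difference of the class means of $x$. Linear regression with loss $\frac12(f-y)^2$ has a profile proportional to $d_{\lambda/(1+\lambda)}$. The cone $\mathcal K$ is closed, because its generators form a compact subset of the open half-space $\{d:\mu\cdot d>0\}$.

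## 4 Theoretical account with weight decay

All proofs are in the Supplementary Material.

**Every network relies on features as a mixture of linear models does.**

**Theorem 1.** *At any local minimum of $\mathcal J$ there are $n\le p$, weights $c_k>0$ and numbers $\tau_k\in[0,1]$ such that*
$$r=\sum_{k=1}^nc_k\,d_{\tau_k},\qquad \lambda V^\top V=\sum_{k=1}^nc_k\tau_k\,d_{\tau_k}d_{\tau_k}^\top .$$
*If $\lambda>0$, then $n=\operatorname{rank}V$ and every $\tau_k>0$. If $\lambda=0$, then every $\tau_k=0$.*

**One hidden layer reaches every mixture.** No further constraint holds, even for small, fully trained networks.

**Theorem 2.** *Let $r^*\in\mathcal K\setminus\{0\}$ and $\delta>0$. There are a smooth bounded activation function, a number $\lambda>0$ and a one-hidden-layer network of width at most $p$ with the following property. With all parameters trained, squared loss, and weight decay $\lambda$ on both weight matrices, the objective has a strict local minimum at which $\|r/\lambda-r^*\|<\delta$.*

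Up to scale and closure, the attainable profiles are thus exactly $\mathcal K$. Linear regression traces the curve $\tau\mapsto d_\tau$, one nonlinear layer fills in the cone over it, and further depth adds no new profiles.

**Predictivity and availability separate.** A function $\psi$ on $(0,\infty)$ is *operator monotone* if $0\prec X\preceq Y$ implies $\psi(X)\preceq\psi(Y)$ for symmetric matrices of every size. By Löwner's theorem, in the form given by Kubo and Ando (1980), the nonnegative operator monotone functions are exactly
$$\psi(s)=\int_{[0,1]}\frac{s}{(1-\tau)s+\tau}\,d\nu(\tau),\tag{1}$$
where $\nu$ is a finite positive measure.

**Corollary 1.** *Let $\Sigma=I$ and $\lambda>0$. At any local minimum with $V\ne0$, there is a strictly increasing, positive, operator monotone $\psi$ such that, for all $i$ and $j$,*
$$r_i=\mu_i\,\psi(\alpha_i^2),\qquad \lambda\langle Wu_i,Wu_j\rangle=\alpha_i\mu_i\,\alpha_j\mu_j\,\frac{\psi(\alpha_i^2)-\psi(\alpha_j^2)}{\alpha_i^2-\alpha_j^2}.$$
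*The quotient is read as $\psi'(\alpha_i^2)$ when $\alpha_i=\alpha_j$. Conversely, for every nonzero, nonnegative, operator monotone $\psi$, the vector $(\mu_i\psi(\alpha_i^2))_i$ is a limit of rescaled profiles of one-hidden-layer networks.*

The function $\psi$ depends on the network and the dataset, but all features of that dataset share it. By (1), $\psi$ is concave and $\psi(s)/s$ is non-increasing. Of two equally predictive features, one that is twice as amplified therefore receives more reliance, but at most four times as much. The power law $\psi(s)=s^\gamma$ is admissible exactly for $0\le\gamma\le1$. Threshold-like laws are excluded, and so are the increasing concave laws $\min(s,1)$ and $1-e^{-s}$. The second formula says that the same function determines the Gram matrix of the first layer.

**The direction of the bias is universal.** Consider a shortcut feature $s$ and a core feature $c$, with noise correlation $\sigma$ and $\mu_s\le\mu_c$. The ratios of shortcut to core reliance for $d_0$ and $d_1$ are
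$$\beta_0=\frac{\mu_s-\sigma\mu_c}{\mu_c-\sigma\mu_s},\qquad \beta_1=\frac{\alpha_s^2\mu_s}{\alpha_c^2\mu_c}.$$

**Corollary 2.** *Let $\lambda>0$. At any local minimum with $V\neq0$, we have $r_c>0$, the ratio $r_s/r_c$ lies between $\beta_0$ and $\beta_1$, and*
$$\operatorname{sign}(r_s/r_c-\beta_0)=\operatorname{sign}(\beta_1-\beta_0).$$
*If $\sigma\ge0$ and $\alpha_s>\alpha_c$, this sign is positive. Moreover, $\omega_s>\omega_c$ is possible only if $\alpha_s\mu_s>\alpha_c\mu_c$.*

Under weight decay, shortcut bias is thus unavoidable for every architecture, including linear ones. Hermann et al. use the setting $\rho_c=0.9$, $\rho_s=0.85$, $\sigma=0.6$. There, every such network over-relies on the shortcut exactly when $\alpha_s/\alpha_c$ exceeds a threshold of about $0.71$. Their kernel calculation places the switch between the features at $\alpha_s\mu_s=\alpha_c\mu_c$. Corollary 2 shows that this is the earliest point at which the shortcut can overtake the core feature in any network.

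**The law survives inexact optimization.** The next statement applies to the approximate second-order stationary points that perturbed gradient descent finds (Jin et al., 2017).

**Proposition 1.** *Let $\lambda>0$, and let $\ell_\theta(\cdot,y)$ be $C^2$ with polynomially bounded derivatives. Put $g=-\mathbb E[y\,\nabla\ell_\theta(Vz+b,y)]$. If $\|\nabla_W\mathcal J\|_F\le\varepsilon$ and $\nabla_b^2L\succeq-\delta I$ with $\delta\ge0$, then*
$$\operatorname{dist}(r,\mathcal K)\le\|A\|\,\|g\|\,\big(\varepsilon+\delta\|V\Sigma A\|_F\big)/\lambda .$$

## 5 Theoretical account without weight decay

When $\lambda=0$, Theorem 1 says that $r$ is a multiple of $d_0$. This constrains only an average, so a network could still over-use the shortcut in one region and under-use it in another. For ReLU networks we rule this out, on a wider class of data.

**Local minima of ReLU networks contain no shortcut.**

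**Theorem 3.** *Suppose that, in some linear coordinates, the input is $(t,\xi)\in\mathbb R^m\times\mathbb R^{m'}$, where:*

- *the law of $t$ is a finite mixture of nondegenerate Gaussians;*
- *$\xi\sim\mathcal N(0,I)$ is independent of $(t,y)$;*
- *$\mathbb Ey^2<\infty$.*

*Let $f$ be a fully connected ReLU network of any depth and widths, with trainable biases and a linear readout. At every local minimum of $\mathbb E(f-y)^2$, the function $f(t,\xi)$ does not depend on $\xi$.*

*In particular, for the data of Section 3 and any amplifications, $f(UAz)$ is a function of $d_0\cdot z$ alone.*

The local minimum need not be strict, differentiable or close to optimal. Its decision regions are nevertheless slabs parallel to the Bayes boundary. If it thresholds the score at zero, the probe-based shortcut bias of Hermann et al., measured against the Bayes rule, is exactly zero. The theorem also covers Gaussian multi-index models with arbitrary square-integrable labels.

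**Along gradient flow the bias is transient.** The next statement does not assume that training converges.

**Proposition 2.** *Let $L$ be bounded below and $C^1$ in all parameters. Along any gradient-flow trajectory of $L$ defined for all positive times,*
$$\frac1T\int_0^T\operatorname{dist}\big(r(T'),\mathbb Rd_0\big)\,dT'\to0\qquad(T\to\infty).$$

Hermann et al. report no weight decay in their vector experiments. Theorem 3 shows that the tilted boundaries they observe cannot be local minima of the population loss. Those boundaries must reflect the finite sample or the optimization process.

## 6 Conclusion

At a local minimum of the population loss, architecture has a precisely bounded effect on the trade-off between predictivity and availability. With weight decay, it can choose a mixing measure over ridge discriminants and nothing else, and for two features it cannot change the sign of the bias. Without weight decay, ReLU networks have no stable shortcut.

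The results have limits. They concern Gaussian features and a fully connected first layer, so nested features and convolutions are not covered. Section 4 measures reliance by loss sensitivity rather than by decisions on probes, and Theorem 2 uses a designed activation. We do not determine which mixing measure a given ReLU network selects, or how that measure changes with depth.

# Supplementary Material

## A Proof of the mixture theorem

### A.1 Theorem 1

We have $\|W\|_F^2=\operatorname{tr}(VDV^\top)+\|W(I-UU^\top)\|_F^2$. Hold $\theta$ and $W(I-UU^\top)$ fixed. For the given $V$ and $b$, define
$$\mathcal L(\eta,v,S)=\tfrac12\sum_{y=\pm1}\int\ell_\theta(Vz+b,y)\,\mathcal N(z;\,y\eta+v,\,S)\,dz .$$
This function is smooth for $S\succ0$, since derivatives fall on the density. At $(\mu,0,\Sigma)$ we have $\nabla_\eta\mathcal L=-r$. Let $N=\nabla_v^2\mathcal L$ at that point. The heat equation for the Gaussian density gives $\nabla_S\mathcal L=N/2$.

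**Stationarity.** Put $Q=V^\top V$, and replace $(V,b)$ by $(VM,b+Vv)$. Up to a constant, the objective becomes
$$\mathcal L(M\mu,v,M\Sigma M^\top)+\tfrac\lambda2\operatorname{tr}(QMDM^\top).\tag{2}$$
This is smooth near $(M,v)=(I,0)$ and has a local minimum there. The first-order condition in $M$ and the second-order condition in $v$ give
$$r\mu^\top=N\Sigma+\lambda QD,\qquad N\succeq0.\tag{3}$$
Also $\ker V\subseteq\ker N$, because $\mathcal L$ is invariant under shifts of $v$ by elements of $\ker V$.

**Diagonalization.** Write $N+\lambda Q=BB^\top$, where $B$ has full column rank $n$. Since $0\preceq\lambda Q\preceq BB^\top$, we have $\lambda Q=BTB^\top$ with $0\preceq T\preceq I$. After an orthogonal change of the columns of $B$, the matrix $T$ is diagonal. This gives linearly independent vectors $q_1,\dots,q_n$ and numbers $\tau_k\in[0,1]$ with
$$\lambda Q=\sum_k\tau_kq_kq_k^\top,\qquad N=\sum_k(1-\tau_k)q_kq_k^\top .$$
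If $\lambda=0$, every $\tau_k=0$. If $\lambda>0$, then $\ker(N+\lambda Q)=\ker V$. Hence $n=\operatorname{rank}Q=\operatorname{rank}V$, and every $\tau_k>0$.

Multiplying (3) on the right by $\mu$ shows that $r=\sum_kg_kq_k$ for some real $g_k$. Equation (3) now reads
$$\sum_kq_k\Big(g_k\mu-\big((1-\tau_k)\Sigma+\tau_kD\big)q_k\Big)^\top=0 .$$
By linear independence, $q_k=g_kd_{\tau_k}$, and so $g_k\neq0$. Take $c_k=g_k^2$. ∎

### A.2 Corollary 1

Put $s_i=\alpha_i^2$. For $\Sigma=I$ we have $(d_\tau)_i=\mu_is_i/((1-\tau)s_i+\tau)$. Take $\nu=\sum_kc_k\delta_{\tau_k}$ in (1). Then $r_i=\mu_i\psi(s_i)$, and
$$\frac{\psi(s)-\psi(s')}{s-s'}=\sum_k\frac{c_k\tau_k}{\big((1-\tau_k)s+\tau_k\big)\big((1-\tau_k)s'+\tau_k\big)}>0 .$$
The Gram formula follows from Theorem 1, because $Wu_i$ is the $i$-th column of $V$ divided by $\alpha_i$. Conversely, (1) gives $(\mu_i\psi(s_i))_i=\int d_\tau\,d\nu\in\mathcal K$, and Theorem 2 applies. ∎

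### A.3 Corollary 2

The adjugate is linear on $2\times2$ matrices. Hence $d_\tau$ is a positive multiple of
$$(1-\tau)\det(\Sigma)\,d_0+\tau\det(D)\,d_1 .$$
Theorem 1 then gives $r=a_0d_0+a_1d_1$ with $a_0\ge0$ and $a_1>0$. Both $d_0$ and $d_1$ have a positive core coordinate. So $r_c>0$, and $r_s/r_c$ is a convex combination of $\beta_0$ and $\beta_1$ with positive weight on $\beta_1$. This proves the sign formula.

If $\sigma\ge0$, then $\beta_0\le\mu_s/\mu_c$, which is less than $\beta_1$ when $\alpha_s>\alpha_c$. For any $\sigma$ we have $\beta_0\le1$. Thus $\omega_s>\omega_c$, which means $r_s/r_c>\mu_c/\mu_s\ge1$, forces $\beta_1>\mu_c/\mu_s$. This is the inequality $\alpha_s\mu_s>\alpha_c\mu_c$. ∎

## B Proof of the converse theorem

By Carathéodory's theorem and a small perturbation, we may assume that $r^*=\sum_{k=1}^nc_kd_{\tau_k}$ with $n\le p$, $c_k>0$ and $0<\tau_k<1$. We design the activation so that each hidden unit locally solves its own ridge problem.

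**Target problems.** Set
$$h_k=\frac{1-\tau_k}{\tau_k},\qquad g_k=\sqrt{c_k/\tau_k},\qquad v_k=g_k\tau_kd_{\tau_k}.$$
Since $v_k\cdot\mu>0$, we can choose $b_k$ so that the $2n$ numbers $u_{k,y}=b_k+y\,v_k\cdot\mu$ are distinct. Let $\ell_{k,y}(u)=\frac{h_k}2(u-u_{k,y})^2-g_kyu$. Then
$$P_k(v,b):=\mathbb E\,\ell_{k,y}(v\cdot z+b)=\tfrac{h_k}2\Big(v^\top\Sigma v+\big((v-v_k)\cdot\mu\big)^2+(b-b_k)^2\Big)-g_k\,v\cdot\mu .$$
The quadratic $P_k+\frac12v^\top Dv$ has a positive definite Hessian, and its minimizer is $(v_k,b_k)$. At that point, with the functions $\ell_{k,y}$ held fixed,
$$-\nabla_\mu P_k=g_kv_k=c_kd_{\tau_k}.$$

**The activation.** For a function $\phi$, let $\bar\phi(u,s)$ be its mean under $\mathcal N(u,s)$. Then
$$\mathbb E[\phi(v\cdot z+b)\mid y]=\bar\phi(b+y\,v\cdot\mu,\;v^\top\Sigma v),\qquad \partial_s\bar\phi=\tfrac12\partial_u^2\bar\phi .$$
Fix a large $a_*>0$, and put $\phi_{k,y}=a_*-\big(\ell_{k,y}-P_k(v_k,b_k)\big)/a_*$. We seek a function $\chi$ such that
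$$y\,\partial_u^j\bar\chi=\partial_u^j\bar\phi_{k,y}\quad\text{at }(u_{k,y},\,v_k^\top\Sigma v_k),\qquad 0\le j\le4,\ \ y=\pm1,\ \ 1\le k\le n.$$
Each condition prescribes the integral of $\chi$ against a polynomial of degree exactly $j$ times a Gaussian centered at $u_{k,y}$. These $10n$ functions are linearly independent, by Lemma 1 below with the empty word. Their Gram matrix is therefore invertible, and a solution $\chi$ exists in their span. It is smooth and bounded, as are its derivatives.

Let $J(v,b)=\mathbb E[y\chi(v\cdot z+b)]$. At $(v_k,b_k)$, the functions $J$ and $a_*-(P_k-P_k(v_k,b_k))/a_*$ have the same value and the same derivatives up to order two in $(v,b,\mu)$. Hence
$$\Phi(a,v,b)=-aJ(v,b)+\tfrac12a^2+\tfrac12v^\top Dv$$
is stationary at $(a_*,v_k,b_k)$. Its Hessian there has diagonal blocks $1$ and $\nabla^2(P_k+\frac12v^\top Dv)$, and off-diagonal block $\nabla P_k/a_*$. For large $a_*$ this Hessian is positive definite for every $k$.

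**The network.** Use the activation $\lambda\chi$, so that $f=b_0+\lambda f_0$ with $f_0=\sum_ka_k'\chi(v_k'\cdot z+b_k')$. First-layer weights orthogonal to the data are strictly minimized at zero. With loss $\frac12(f-y)^2$, the remaining objective equals
$$\tfrac12+\lambda\Big[\sum_k\Phi(a_k',v_k',b_k')+\tfrac\lambda2\operatorname{Var}f_0\Big]+\tfrac12(b_0+\lambda\mathbb Ef_0)^2 .$$
For small $\lambda$, the implicit function theorem gives a nondegenerate local minimum of the bracket within $O(\lambda)$ of $(a_*,v_k,b_k)_k$. Taking $b_0=-\lambda\mathbb Ef_0$ gives a strict local minimum of the whole objective.

Finally, $L=\frac12-\lambda\mathbb E[yf_0]+\frac12\mathbb Ef^2$ and $f=O(\lambda)$ uniformly. Therefore
$$r/\lambda=\sum_ka_*\nabla_\mu J(v_k,b_k)+O(\lambda)=r^*+O(\lambda).\qquad∎$$

## C Proof of the ReLU theorem

We first show that $\mathbb E_tf(t,\xi)^2$ does not depend on $\xi$. We then show that a piecewise affine function with this property is itself independent of $\xi$.

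### C.1 The second moment is constant

The functions $c\,f(t,v+\sqrt s\,\xi)$ are computed by the same architecture. Their parameters depend continuously on $(v,s,c)$ and equal the given ones at $(0,1,1)$. Their loss is
$$G(v,s,c)=c^2F_2(v,s)-2cF_1(v,s)+\mathbb Ey^2 .$$
Here $F_2(\cdot,s)$ and $F_1(\cdot,s)$ are the convolutions with $\mathcal N(0,sI)$ of
$$e_2(\xi)=\mathbb E_tf(t,\xi)^2\qquad\text{and}\qquad e_1(\xi)=\mathbb E_{t,y}[yf(t,\xi)].$$
Both $e_1$ and $e_2$ are continuous and grow at most quadratically. So $G(\cdot,\cdot,1)$ solves the heat equation $\partial_sG=\frac12\Delta_vG$.

Let $G^*=G(0,1,1)$, and choose $\delta\in(0,\frac12)$ so that $G\ge G^*$ whenever $\|v\|$, $|s-1|$ and $|c-1|$ are all less than $2\delta$. We use the strong maximum principle (Evans, 2010, §2.3.3, Theorem 4). It says that a solution of the heat equation on a closed cylinder with connected base is constant if it attains its minimum at an interior spatial point at the final time. Applied to $\{\|v\|\le\delta\}\times[1-\delta,1]$, it gives $G(v,1,1)=G^*$ for $\|v\|\le\delta$.

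Each such point is then also a local minimum in $c$. Hence $F_1(v,1)=F_2(v,1)$, and so
$$F_2(v,1)=\mathbb Ey^2-G^*\qquad(\|v\|\le\delta).$$
The derivatives of $F_2(\cdot,1)$ at $0$ are the Hermite coefficients of $e_2$. All those of positive order vanish, so $e_2$ is constant.

### C.2 Iterated Gaussian integrals

Let $\mathcal Q$ be the set of real polynomials $q(u)=a u^2+bu$, and let $\mathcal Q_+$ contain those with $a>0$. For finite words $w$ in the alphabet $\mathcal Q_+$, define real-analytic functions on $\mathbb R$ by
$$I_\emptyset=1,\qquad I_{qw}(u)=\int_0^ue^{-q(u')}I_w(u')\,du' .$$

**Lemma 1.** *The functions $u^je^{-q}I_w$, for $j\ge0$, $q\in\mathcal Q$ and all words $w$, are linearly independent on every open interval.*

*Proof.* Write a relation as $\sum_wc_wI_w=0$, with coefficients in the formal direct sum $\bigoplus_{q\in\mathcal Q}\mathbb R[u]e^{-q}$. Relations are preserved by multiplication by $u$ and by $e^q$. They are also preserved by differentiation, which replaces $c_w$ by
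$$c_w'+\sum_{q\in\mathcal Q_+}e^{-q}c_{qw}.$$

Suppose a nontrivial relation exists. Choose one whose longest words have the least possible length $l$, and call their coefficients the top coefficients. The operator $T_q=d/du+q'$ acts on each top coefficient separately, by
$$Pe^{-\tilde q}\mapsto\big(P'+(q-\tilde q)'P\big)e^{-\tilde q}.$$
For $\tilde q\ne q$ this map is injective. For $\tilde q=q$, a high enough power of it annihilates $Pe^{-q}$.

Apply such powers to remove all but one exponential $e^{-q_0}$ from the top coefficients. Then multiply by $e^{q_0}$, and differentiate until the top coefficients are constants, not all zero. If $l=0$, this is already a contradiction.

If $l\ge1$, one more differentiation gives a relation with shorter words, which must be trivial. Choose a top coefficient $c_{qw}\neq0$, and let $Pe^{-q}$ be the $e^{-q}$ component of $c_w$. Then $P'-q'P=-c_{qw}$. Since $\deg q'=1$, the left side is zero or has positive degree. This is a contradiction. ∎

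Let $\mathcal I$ be the real span of the $I_w$. Let $\mathcal E$ be the real span of the $u^je^{-q}I_w$ with $q\in\mathcal Q_+$. Write $\gamma_m$ for the standard Gaussian measure on $\mathbb R^m$, and $\varphi$ for its density when $m=1$. We say that a function lies in a space *piecewise* if, after deleting finitely many points, it agrees with an element of that space on each remaining interval.

**Lemma 2.** *Let $P\subseteq\mathbb R^m\times\mathbb R$ be a convex polyhedron with slices $P_u=\{t:(t,u)\in P\}$, and let $h(t)$ be a polynomial. Then, piecewise in $u$,*
$$\gamma_m(P_u)\in\mathcal I\qquad\text{and}\qquad\int_{P_u}h\,d\gamma_m\in\mathcal I+\mathcal E .$$

*Proof.* We use induction on $m$. For $m=0$, both functions are piecewise constant.

Let $m\ge1$. If $P$ has empty interior, all but at most one of its slices are null. Otherwise, restrict $u$ to the interior of the projection of $P$, since the slices are empty outside the closure of that projection. The slices are then given by inequalities
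$$n_j\cdot t\le\kappa_j(u),$$
where $\|n_j\|=1$ and $\kappa_j$ is affine with slope $a_j$. After removing repeated inequalities and deleting finitely many values of $u$, the bounding hyperplanes are distinct.

The face of $P_u$ in the $j$-th hyperplane is $\kappa_j(u)n_j+P^j_u$, for a polyhedron $P^j\subseteq n_j^\perp\times\mathbb R$. Apply the divergence theorem, between two slices of $P$, to the field that points along the $u$-axis with magnitude equal to the Gaussian density of $t$. This gives
$$\frac{d}{du}\gamma_m(P_u)=\sum_ja_j\,\varphi(\kappa_j(u))\,\gamma_{m-1}(P_u^j).$$
When $a_j\neq0$, the function $\varphi(\kappa_j(u))$ is a constant times $e^{-q}$ for some $q\in\mathcal Q_+$. Integrating and using the induction hypothesis proves the first claim.

By Hermite expansion, $h=h_0+\sum_i(t_i-\partial_i)H_i$ for a constant $h_0$ and a vector $H$ of polynomials. Integration by parts gives
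$$\int_{P_u}h\,d\gamma_m=h_0\gamma_m(P_u)-\sum_j\varphi(\kappa_j(u))\int_{P_u^j}n_j\cdot H\big(\kappa_j(u)n_j+t'\big)\,d\gamma_{m-1}(t').$$
A term with $a_j=0$ lies in $\mathcal I+\mathcal E$ by induction. A term with $a_j\neq0$ lies in the span of $e^{-q}\,\mathbb R[u]\,(\mathcal I+\mathcal E)$, which is contained in $\mathcal E$. ∎

### C.3 Completing the proof

Fix vectors $\xi_0$ and $\xi_1$, and put $g(t,u)=f(t,\xi_0+u\xi_1)$. The function $g$ is continuous and piecewise affine. So finitely many convex polyhedra $P^{(i)}$, with disjoint nonempty interiors, cover the space, and on each of them
$$g=\varsigma_iu+h_i(t)$$
with $h_i$ affine. For all but finitely many $u$, their slices overlap only in null sets.

Let $\pi$ be the law of $t$. Standardize each Gaussian component of $\pi$ by an affine change of $t$, and apply Lemma 2 to $1$, $h_i$ and $h_i^2$. Piecewise in $u$, we obtain
$$\int g(t,u)^2\,d\pi(t)=u^2J_2+uJ_1+J_0+E,\qquad J_2=\sum_i\varsigma_i^2\,\pi\big(P_u^{(i)}\big),$$
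with $J_0,J_1,J_2\in\mathcal I$ and $E\in\mathcal E$. The left side is constant by Section C.1. Lemma 1 therefore forces $J_2=0$ on every one of the intervals.

Each $P^{(i)}$ has slices of positive measure for an interval of values of $u$. Hence every $\varsigma_i=0$, and by continuity $g$ does not depend on $u$. As $\xi_0$ and $\xi_1$ were arbitrary, $f$ does not depend on $\xi$.

For the data of Section 3, take $t=d_0\cdot z$ and $\xi=Bz$, where $B\in\mathbb R^{(p-1)\times p}$ satisfies $B\mu=0$ and $B\Sigma B^\top=I$. Since $B\Sigma d_0=B\mu=0$, the vector $\xi$ is standard Gaussian and independent of $(t,y)$. The variable $t$ is a mixture of two Gaussians. The map from $W$ to the first layer in these coordinates is linear and onto, so it sends local minima to local minima. ∎

## D Proofs of the propositions

**Proposition 1.** Put $X=WU$, $C=A\Sigma A$ and $H=\nabla_b^2L$. Then $r=AX^\top g$, and Stein's identity gives
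$$\nabla_X\mathcal J=-g(A\mu)^\top+HXC+\lambda X .$$
Write $H=H_+-H_-$ with $H_\pm\succeq0$ and $\|H_-\|\le\delta$. The operator $Y\mapsto H_+YC+\lambda Y$ is self-adjoint for the Frobenius inner product and is at least $\lambda$. Let $X_0$ solve $H_+X_0C+\lambda X_0=g(A\mu)^\top$. Since $XC=V\Sigma A$,
$$\|X-X_0\|_F\le\big(\varepsilon+\delta\|V\Sigma A\|_F\big)/\lambda .$$
In an orthonormal eigenbasis of $H_+$, with eigenvalues $h_k\ge0$,
$$AX_0^\top g=\sum_kg_k^2\,(h_k\Sigma+\lambda D)^{-1}\mu\in\mathcal K .$$
The bound follows. ∎

**Proposition 2.** Differentiating (2) in $M$ with $\lambda=0$ gives, at every point of the trajectory,
$$V^\top(\nabla_VL)\,\Sigma^{-1}=-r\,d_0^\top+N .$$
The matrix $N$ is symmetric, and $\|rd_0^\top-d_0r^\top\|_F=\sqrt2\,\|d_0\|\operatorname{dist}(r,\mathbb Rd_0)$. Taking antisymmetric parts therefore gives
$$\operatorname{dist}(r,\mathbb Rd_0)\le C_0\|W\|_F\|\dot W\|_F,$$
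where $C_0$ depends only on the data distribution.

Because $L$ is bounded below, $\int_0^\infty\|\dot W\|_F^2<\infty$. Applying Cauchy–Schwarz to the tail of this integral gives $\int_0^T\|\dot W\|_F=o(\sqrt T)$. Consequently $\sup_{[0,T]}\|W\|_F=o(\sqrt T)$, and $\int_0^T\|W\|_F\|\dot W\|_F=o(T)$. ∎
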